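\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\Me}{\mathfrak{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Universality of operator valued radial kernels and a characterization of the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compact set $A\subset\R^m$ has the projection property if every operator valued radial kernel whose scalar valued projections are universal on $A$ is itself universal on $A$. For kernels acting on an infinite dimensional Hilbert space, we prove that the round spheres are the only closed hypersurfaces with this property. A compact set with connected complement has it exactly when the harmonic polynomials are dense in $C(A)$. A set enclosing one smooth domain has it exactly when, in addition, that domain is a ball. The proof rests on a uniform bound for families of Dirichlet eigenfunctions with a common normal derivative. We also show that every scalar radial kernel with infinite spectrum is universal on every closed hypersurface that is not of constant thickness.
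\end{abstract}

\maketitle
\tableofcontents

\section{\textbf{Introduction}}

A positive definite kernel is universal on a compact set when its reproducing kernel Hilbert space (RKHS) approximates every continuous function on that set. The notion was studied systematically in \cite{MXZ}, and it was extended in \cite{CMPY}, \cite{CDTU} to kernels $K$ with values in the space $\mathcal{L}(\Hi)$ of bounded operators on a Hilbert space. Much more is known about scalar kernels, so it is natural to test $K$ through its \textbf{scalar valued projections}
$$
K_v(x,y):=\langle K(x,y)v,v\rangle,\qquad v\in\Hi\setminus\{0\}.
$$
If $K$ is universal, so is every $K_v$. Guella \cite{Guella} asked under which conditions the converse holds.

For radial kernels on $\R^m$, $m\geq2$, the known answers depend on the set where the approximation takes place. The converse holds on finite sets, where it is the theorem of Guella and Menegatto \cite{GM} on strict positive definiteness. It holds on compact subsets of a hyperplane, for trace class valued kernels \cite[Theorem 3.12]{Guella}. It fails on a solid ball, already for $2\times2$ matrices \cite[Example 3.5]{Guella}. On a round sphere, invariant kernels can be analyzed by spherical harmonics, see \cite{GMP} for matrix valued strict positive definiteness and \cite{SDSM} for scalar universality on compact homogeneous spaces. These results leave open the case of a curved set without symmetries, although radial kernels are commonly restricted to such sets \cite{FW}.

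In Section \ref{secchar} we answer the question for every compact set with connected complement and, when $\dim\Hi=\infty$, for every compact set that encloses exactly one domain, provided this domain is smooth (Theorem \ref{main}). Two conditions appear. The harmonic polynomials must be dense in the continuous functions on the set, and the enclosed domain, if there is one, must be a ball. In particular, \emph{the converse holds on a closed hypersurface if and only if it is a round sphere}.

The difficult part is the necessity of the ball, which leads to the spectral problem of Section \ref{sechyp}. Plane waves of frequency $r$ fail to be dense on a closed hypersurface precisely when $r^2$ is a Dirichlet eigenvalue, a fact familiar from scattering theory \cite{CK}. A radial kernel fails to be universal there when all of its frequencies have eigenfunctions with one and the same normal derivative. Berenstein and Yang \cite{Be}, \cite{BY} proved that infinitely many eigenfunctions with \emph{constant} normal derivative force the domain to be a ball, and it was recently shown that one such eigenfunction does not \cite{CS}. In our problem the common normal derivative is an arbitrary function, and then the Berenstein--Yang conclusion is false (Example \ref{tube}). We prove instead that the boundary has constant thickness (Theorem \ref{infinite}), and that the families relevant to us begin below a fixed frequency (Theorem \ref{gap}).

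The proofs are in Section \ref{secproofs}. They combine several known tools: Rellich's identity \cite{Re} and its off-diagonal form \cite{Ba}, high frequency beams \cite{Ra}, domain of dependence arguments of the kind used for spherical means in \cite{AK}, and Jensen's formula as in the theory of spectral gaps \cite{Le}. The standard facts that we quote are collected in Appendix \ref{app}.

\section{\textbf{Definitions}}

Throughout, $m\geq2$, $\Hi$ is a separable complex Hilbert space and $A\subset\R^m$ is a nonempty compact set. A \textbf{radial kernel} is a positive definite kernel $K(x,y)=F(\|x-y\|)$ on $\R^m$, where $F:[0,\infty)\to\mathcal{L}(\Hi)$ is weakly continuous. By Schoenberg's theorem and polarization \cite[Lemma 5.5]{Guella}, these are the kernels
$$
K(x,y)=\int_{[0,\infty)}\Omega_m(r\|x-y\|)\,d\Lambda(r),
$$
where $\Omega_m(\|x\|)$ is the mean of $e^{ix\cdot\omega}$ over the unit sphere and $\Lambda$ is a nonnegative, weakly countably additive, $\mathcal{L}(\Hi)$ valued measure. The support of $\Lambda$ is the \textbf{spectrum} of $K$. The projection $K_v$ corresponds to $\Lambda_v:=\langle\Lambda(\cdot)v,v\rangle$. We make no trace class or bounded variation assumption on $\Lambda$.

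\begin{defn}
A radial kernel $K$ is\\
$\circ$ \textbf{Universal on $A$}, if the restrictions to $A$ of the functions in its RKHS are dense in $C(A,\Hi)$.\\
$\circ$ \textbf{Projectively universal on $A$}, if $K_v$ is universal on $A$ for every $v\neq0$.\\
The set $A$ has the \textbf{projection property} for $\Hi$ if every $\mathcal{L}(\Hi)$ valued radial kernel that is projectively universal on $A$ is universal on $A$.
\end{defn}

\begin{defn}
A \textbf{hole} of $A$ is a bounded component of $\R^m\setminus A$. It is \textbf{smooth} if it is the interior of a compact $C^\infty$ submanifold with boundary. We call $A$ a \textbf{Walsh set} if the harmonic polynomials are dense in $C(A)$.
\end{defn}

Walsh sets are classically understood. The set $A$ is a Walsh set if and only if the unbounded component of $\R^m\setminus A$ is non-thin at every point of $A$, and in the plane this means that $A$ is the boundary of that component \cite[Chapter 1]{Ga}.

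A \textbf{closed hypersurface} is a compact, connected, embedded $C^\infty$ hypersurface $M$ without boundary. We write $U$ for the bounded domain it encloses, $n$ for the outer unit normal and $\sigma$ for the surface measure.

\begin{defn}
The \textbf{chord} at $y\in M$ is the longest segment $\{y-tn(y):0\leq t\leq\ell(y)\}$ contained in $\overline U$. Its second endpoint is denoted by $y^*$. The chord is a \textbf{double normal} if $n(y^*)=-n(y)$. We say that $M$ has \textbf{constant thickness} if all chords are double normals of the same length.
\end{defn}

Smooth convex bodies of constant width, and thin tubes around closed connected submanifolds of codimension at least two, have boundaries of constant thickness.

\section{\textbf{Sets with the projection property}}\label{secchar}

\subsection{\textbf{Characterization}}

The following is our main result.

\begin{thm}\label{main}
Let $A\subset\R^m$ be compact.
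\begin{enumerate}
\item[(i)] If $\dim\Hi=\infty$ and $A$ has the projection property, then $A$ is a Walsh set.
\item[(ii)] Suppose that $A$ has no holes and $\dim\Hi\geq2$. Then $A$ has the projection property if and only if it is a Walsh set.
\item[(iii)] Suppose that $A$ has exactly one hole, that the hole is smooth and that $\dim\Hi=\infty$. Then $A$ has the projection property if and only if it is a Walsh set and the hole is a ball.
\end{enumerate}
\end{thm}

The counterexamples built in the proof are smooth, trace class valued and vanish at infinity. The theorem is therefore unchanged if only such kernels are admitted.

\subsection{\textbf{Submanifolds and sets with several holes}}

\begin{cor}\label{manifold}
Let $\dim\Hi=\infty$ and let $A\subset\R^m$ be a compact connected $C^\infty$ submanifold of dimension less than $m$, with or without boundary. The projection property fails for $A$ if and only if $A$ is a closed hypersurface other than a round sphere.
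\end{cor}

The restriction to a single hole cannot be dropped, because one hole may contain the spectrum of another.

\begin{ex}\label{half}
Let $D=\{z\in\mathbb{C}:|z|<1,\ \im z>0\}$. The planar set $A=\partial D\cup\{|z-3|=1\}$ has the projection property for every $\Hi$.
\end{ex}

The half disc has corners, and we do not know whether such an example exists with smooth holes. We also do not know whether smoothness can be removed from $(iii)$. For a closed hypersurface and $\dim\Hi<\infty$ we have no complete classification, only the partial answer in Theorem \ref{infinite}.

\section{\textbf{On eigenfunctions with a common normal derivative}}\label{sechyp}

In this section $M=\partial U$ is a closed hypersurface. For $r>0$ let $E_r$ be the space of solutions of $\Delta u+r^2u=0$ in $U$ with $u=0$ on $M$. We call $r$ a \textbf{frequency} if $E_r\neq\{0\}$. For a nonzero $f\in C^\infty(M)$ put
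$$
\Sigma(f):=\{r>0:\ f=\partial_nu\text{ for some }u\in E_r\}.
$$

\subsection{\textbf{Kernels with infinite spectrum}}

\begin{thm}\label{infinite}
\begin{enumerate}
\item[(i)] If $M$ does not have constant thickness, then every set $\Sigma(f)$ is finite, and every scalar radial kernel with infinite spectrum is universal on $M$.
\item[(ii)] Suppose that the set of points of $M$ whose chord is a double normal has empty interior, and that $\dim\Hi<\infty$. If $K$ is a radial kernel and every $K_v$ has infinite spectrum, then $K$ is universal on $M$.
\end{enumerate}
\end{thm}

For instance, $(ii)$ applies to every ellipsoid that is not a sphere. Spheres are not the only exceptions to the conclusion of $(i)$.

\begin{ex}\label{tube}
Let $m\geq4$ and
$$
M=\{(x',x'')\in\R^3\times\R^{m-3}:\ (\|x'\|-2)^2+\|x''\|^2=1\}.
$$
Then $\Sigma(1/\|x'\|)$ contains every positive zero of $\Omega_{m-2}$.
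\end{ex}

\subsection{\textbf{Gap sequences}}

Let $d(x):=\dist(x,M)$. Let $\rho:=\max_Ud$ be the inradius of $U$ and $Z:=\{x\in U:d(x)=\rho\}$ the set of centers of the largest inscribed balls. For an even function $\psi$ we write $\widehat\psi(r)=\int\psi(t)\cos(rt)\,dt$.

\begin{defn}
A \textbf{gap sequence of order $N$}, $N\geq0$, is a nonzero complex sequence $(c_r)$, supported in some set $\Sigma(f)$, such that $c_r=O(r^N)$ and
$$
\sum_rc_r\widehat\psi(r)=0\quad\text{for every even }\psi\in C_c^\infty(-\rho,\rho).
$$
\end{defn}

\begin{thm}\label{gap}
\begin{enumerate}
\item[(i)] If a gap sequence exists, then $M$ has constant thickness $2\rho$ and $y\mapsto y-\rho n(y)$ maps $M$ onto $Z$.
\item[(ii)] For every $N$ there is a number $R(U,N)$ such that every gap sequence of order $N$ has $c_r\neq0$ for some $r\leq R(U,N)$.
\end{enumerate}
\end{thm}

The point of $(ii)$ is that $R(U,N)$ depends neither on $f$ nor on the constant implied in $c_r=O(r^N)$.

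\section{\textbf{Proofs}}\label{secproofs}

\subsection{\textbf{Section \ref{secchar}}}

Let $\Me(A,\Hi)$ be the space of $\Hi$ valued Borel measures of bounded variation on $A$, and let $\Me(A):=\Me(A,\mathbb{C})$. Write $d\eta=h\,d|\eta|$ with $\|h\|=1$. We say that $\eta$ \textbf{annihilates} $K$ if
\begin{equation}\label{energy}
\int_A\int_A\langle K(x,y)h(y),h(x)\rangle\,d|\eta|(x)\,d|\eta|(y)=0.
\end{equation}
The kernel $K$ is universal on $A$ if and only if no nonzero $\eta$ annihilates it \cite{CMPY}, \cite[Theorem 3.3]{Guella}. For $r\geq0$ define
$$
\Nu_r:=\{\mu\in\Me(A):\ \widehat\mu(\xi)=0\text{ whenever }\|\xi\|=r\}.
$$
By (A1) in the Appendix, there are a finite measure $\tau$ and a bounded operator $V:\Hi\to L^2(\tau,\ell^2)$ such that
\begin{equation}\label{dilation}
d\Lambda_v(r)=\|(Vv)(r)\|^2\,d\tau(r),\qquad v\in\Hi.
\end{equation}

\begin{lem}\label{fibers}
Let $(\tau,V)$ satisfy \eqref{dilation} and let $\eta\in\Me(A,\Hi)$. There are measures $\eta_r\in\Me(A,\ell^2)$, absolutely continuous with respect to $|\eta|$, such that for each bounded Borel function $\phi$
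\begin{equation}\label{fiber}
\Big(V\int\phi\,d\eta\Big)(r)=\int\phi\,d\eta_r\quad\text{for $\tau$-almost every }r.
\end{equation}
The measure $\eta$ annihilates $K$ if and only if, for $\tau$-almost every $r$, all coordinates of $\eta_r$ belong to $\Nu_r$. In particular, $\mu\in\Me(A)$ annihilates $K_v$ if and only if $\mu\in\Nu_r$ for $\Lambda_v$-almost every $r$.
\end{lem}

\begin{proof}
Let $g(x,r)$ be a jointly measurable version of $(Vh(x))(r)$. It is integrable for $|\eta|\times\tau$, so $d\eta_r:=g(\cdot,r)\,d|\eta|$ is defined for almost every $r$, and \eqref{fiber} holds. By the polarized form of \eqref{dilation} and Fubini's theorem, the left side of \eqref{energy} equals
$$
\int\int_{S^{m-1}}\|\widehat{\eta_r}(r\omega)\|^2\,d\omega\,d\tau(r),
$$
where $d\omega$ has total mass one. The conclusion follows because $\widehat{\eta_r}$ is continuous.
\end{proof}

Let $O$ be the union of the holes of $A$, and let $\Phi$ be the fundamental solution with $\Delta\Phi=\delta_0$. For $g\in L^1(\R^m)$ let $\beta(g):=\int_O\omega_x\,g(x)\,dx\in\Me(A)$, where $\omega_x$ is the harmonic measure of $O$ at $x$. The measure $\beta(g)-g1_O$ vanishes on harmonic polynomials. By (A2),
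$$
Gg:=\Phi*(\beta(g)-g1_O)
$$
is supported in $A\cup O$, and so $G$ is bounded on $L^1(\R^m)$. If there are no holes, then $\beta=G=0$. If $O$ has Lipschitz boundary, then $Gg$ is the Green potential of $g1_O$, extended by zero.

\begin{lem}\label{neumann}
Let $A$ be a Walsh set and $r>0$. If $A$ has no holes, then $\Nu_r=\{0\}$. If $O$ has Lipschitz boundary, then $\Nu_r$ consists of the measures $(\partial_nu)\sigma$, where $u\in H_0^1(O)$ and $\Delta u+r^2u=0$ in $O$.
\end{lem}

\begin{proof}
Let $\mu\in\Nu_r$. By (A2), $\mu=(\Delta+r^2)u$ for an integrable $u$ supported in $A\cup O$. Then
$$
\Delta(u-r^2Gu)=\mu-r^2u1_A-r^2\beta(u)\in\Me(A).
$$
This measure is the Laplacian of a compactly supported function, so it vanishes on harmonic polynomials. It is therefore zero, and $u=r^2Gu$.

If there are no holes, this gives $u=0$. In the second case, iterating the Green operator shows that $u$ is bounded. Hence $u$ is a Dirichlet eigenfunction extended by zero, or is zero, and $\mu=-(\partial_nu)\sigma$. The converse is Green's formula applied to $u$ and a plane wave.
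\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{Step 1: the conditions in $(ii)$ and $(iii)$ are sufficient.} The case of a single point is trivial, so we assume that $A$ has at least two points. Let $K$ be projectively universal on $A$ and let $\eta$ annihilate $K$. We first observe that
\begin{equation}\label{constant}
\text{if }\int\phi\,d\eta_r=0\text{ for almost every }r>0,\text{ then }\int\phi\,d\eta=0.
\end{equation}
Indeed, for $v=\int\phi\,d\eta$ the kernel $K_v$ is constant, by \eqref{dilation} and \eqref{fiber}. It is not universal, so $v=0$.

If $A$ is a Walsh set without holes, Lemmas \ref{fibers} and \ref{neumann} and \eqref{constant} give $\eta=0$. If its hole is a ball of radius $\rho$ with boundary $M$, they show that $\eta$ is carried by $M$, and hence so is each $\eta_r$.

Let $Y$ be a real spherical harmonic of degree $l$ on $M$. For every $r\geq0$, either $Y\sigma\in\Nu_r$, or $\int Y\,d\mu=0$ for all $\mu\in\Nu_r$ carried by $M$. For $r>0$ the first alternative holds when $J_{l+m/2-1}(\rho r)=0$, and for $r=0$ it holds when $l\geq1$. Put $v=\int_MY\,d\eta$. By \eqref{dilation} and \eqref{fiber}, $Y\sigma\in\Nu_r$ for $\Lambda_v$-almost every $r$. Thus $K_v$ is not universal, and $v=0$. Since $Y$ is arbitrary, $\eta=0$.

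\medskip
\emph{Step 2: the Walsh condition is necessary.} Suppose that a nonzero $\mu_0\in\Me(A)$ vanishes on harmonic polynomials. Put $w_j:=G^j(\Phi*\mu_0)$ for $j\geq0$. These functions are integrable and supported in $A\cup O$, and for $j\geq1$
$$
\mu_j:=\Delta w_j+w_{j-1}=\beta(w_{j-1})+w_{j-1}1_A\in\Me(A).
$$
Choose $\delta>0$ with $\delta^2\|G\|<1$. Then $\sum_j\delta^{2j}\|\mu_j\|<\infty$, and for $0\leq r\leq\delta$
$$
\sum_jr^{2j}\mu_j=(\Delta+r^2)\sum_jr^{2j}w_j\in\Nu_r.
$$
Let $(e_j)_{0\leq j<\dim\Hi}$ be an orthonormal basis of $\Hi$. When $A$ has no holes, $\mu_j=0$ for $j\geq2$, so that $\dim\Hi\geq2$ is enough for what follows. Define
$$
\eta:=\sum_j\delta^{2j}\mu_je_j,\qquad a(r):=\sum_j(r/\delta)^{2j}e_j,
$$
$$
K(x,y)v:=\int_0^{\delta/2}\Omega_m(r\|x-y\|)\langle v,a(r)\rangle a(r)\,dr.
$$
Here we may take $(Vv)(r)=\langle v,a(r)\rangle$ and $\eta_r=\sum_jr^{2j}\mu_j$, so the nonzero measure $\eta$ annihilates $K$.

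For $v\neq0$ the function $\langle v,a(r)\rangle$ is analytic and not identically zero. A measure that annihilates $K_v$ has therefore a Fourier transform vanishing on a ball, and is zero. So $K$ is projectively universal. This completes the proof of $(i)$ and $(ii)$.

\medskip
\emph{Step 3: the hole must be a ball.} Let $A$ be a Walsh set whose only hole $U$ is smooth and is not a ball. The boundary $M=\partial U$ is connected. Otherwise its outer component would enclose another component, and the maximum principle would prevent the density of the harmonic polynomials. So we may use Theorem \ref{gap}, whose proof below is independent of this subsection. Put $N:=3m+2$.

We choose a nonzero real finite combination $\theta$ of Dirac masses at points of $Z$. If $Z$ is finite, the choice is arbitrary. If $Z$ is infinite, we require that $\theta$ vanish on $E_r$ for all $r\leq R(U,N)$, which is a finite number of linear conditions. Let $\Theta$ be the set of frequencies $r$ for which $\theta$ does not vanish on $E_r$. It is nonempty, because the eigenfunction expansion of a test function converges uniformly. We claim that
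\begin{equation}\label{nogap}
\text{no gap sequence of order $N$ is supported in }\Theta.
\end{equation}
If $Z$ is infinite, this is Theorem \ref{gap}$(ii)$. If $Z$ is finite and a gap sequence exists, then $Z$ is connected by Theorem \ref{gap}$(i)$. It is then a single point and $M$ is a sphere, contrary to our assumption.

For $r\in\Theta$ let $p_r:=\sum_i\theta(\varphi_i)\varphi_i$, where $(\varphi_i)$ is a real orthonormal basis of $E_r$, and let $g_r:=\partial_np_r$. By (A3), $g_r\neq0$, $\|g_r\|_\infty=O(r^{2m+1})$ and $\sum_rr^{-N}\|g_r\|_\infty<\infty$.

Let $\psi\in C_c^\infty(-\rho,\rho)$ be even. The series $\sum_r\widehat\psi(r)p_r$ converges in $C^\infty(\overline U)$. Its integral against $\chi\in C_c^\infty(U)$ is $\int\psi(t)\,\theta(W(\cdot,t))\,dt$, where $W$ solves the wave equation with zero boundary values and initial data $(\chi,0)$. By (A4), this vanishes when $\chi$ is supported close enough to $M$. So the sum of the series vanishes near $M$, and
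\begin{equation}\label{relation}
\sum_{r\in\Theta}\widehat\psi(r)g_r=0.
\end{equation}

Let $(e_r)$ be the standard basis of $\ell^2(\Theta)$ and define the nonzero measure
$$
\eta:=\sum_{r\in\Theta}r^{-N}(g_r\sigma)\,e_r\in\Me(A,\ell^2(\Theta)).
$$
Let $\Hi_0$ be the closed span of the values of $\eta$, and let $P$ be the orthogonal projection onto $\Hi_0$. Since $(r^N\widehat\psi(r))_r\in\ell^2(\Theta)$, Equation \eqref{relation} gives
\begin{equation}\label{constraint}
\sum_{r\in\Theta}r^Nv_r\widehat\psi(r)=0\quad\text{for all }v\in\Hi_0\text{ and all even }\psi\in C_c^\infty(-\rho,\rho).
\end{equation}
Consider the $\mathcal{L}(\Hi_0)$ valued radial kernel
$$
K^0(x,y)v:=\sum_{r\in\Theta}e^{-r}\,\Omega_m(r\|x-y\|)\,v_r\,Pe_r.
$$
Here we may take $(Vv)(r)=v_r$ and $\eta_r=r^{-N}g_r\sigma\in\Nu_r$, so $\eta$ annihilates $K^0$.

Suppose that $K_v^0$ is not universal on $A$ for some nonzero $v\in\Hi_0$. Then a nonzero measure belongs to $\Nu_r$ for every $r$ with $v_r\neq0$. By Lemma \ref{neumann} this measure is $f\sigma$ with $f$ smooth, and $v$ is supported in $\Sigma(f)$. By \eqref{constraint}, $(r^Nv_r)$ is a gap sequence of order $N$, which contradicts \eqref{nogap}.

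Hence $K^0$ is projectively universal on $A$ and not universal on $A$. The same holds for $K^0\oplus e^{-\|x-y\|^2}T$ on $\Hi_0\oplus\ell^2\cong\Hi$, where $T$ is a positive injective trace class operator.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{manifold}}]
A closed hypersurface has exactly one hole, which is smooth. In the other cases $A$ has no holes, by Alexander duality. In all cases, each point of $A$ is the vertex of a small open cone contained in the unbounded component of the complement. That component is thus non-thin at each point of $A$, so $A$ is a Walsh set and Theorem \ref{main} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{half}}]
The set $A$ is a Walsh set, and Lemma \ref{neumann} applies. The eigenspaces of $D$ are spanned by the functions $u=J_k(r|z|)\sin(k\arg z)$ with $k\geq1$ and $J_k(r)=0$. For $l\geq1$ the integral
$$
\int_{\partial D}(\im z^l)\,\partial_nu\,d\sigma=-r^2\int_D(\im z^l)\,u
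$$
is nonzero exactly when $k=l$.

Let $K$ be projectively universal on $A$, let $\eta$ annihilate $K$, and put $v=\int_{\partial D}\im z^l\,d\eta$. By Lemma \ref{fibers}, the spectrum of $K_v$ consists of zeros of $J_l$. So $K_v$ is annihilated by a circular harmonic of degree $l$ on $\{|z-3|=1\}$, and $v=0$. As this holds for every $l\geq1$, the measure $\eta_r$ vanishes on $\partial D$ for almost every $r>0$. By \eqref{constant}, $\eta$ is carried by the circle, and Step 1 above gives $\eta=0$.
\end{proof}

\subsection{\textbf{Section \ref{sechyp}}}

Let $u\in E_r$ and $u'\in E_s$ be real. We have $(\Delta+r^2)(x\cdot\nabla u)=-2r^2u$, so Green's formula gives
\begin{equation}\label{rellich}
(r^2-s^2)\int_U(x\cdot\nabla u)u'+2r^2\int_Uuu'=\int_M(x\cdot n)\,\partial_nu\,\partial_nu'\,d\sigma.
\end{equation}
The case $u=u'$ is Rellich's identity.

\begin{lem}\label{beam}
Let $r_j\to\infty$ and $u_j\in E_{r_j}$, and suppose that $f_j:=\partial_nu_j$ converges to $f$ in $C^\infty(M)$.
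\begin{enumerate}
\item[(i)] If $f(y)\neq0$, the chord at $y$ is a double normal.
\item[(ii)] If $f_j=f\not\equiv0$ for all $j$, then $M$ has constant thickness and the involution $y\mapsto y^*$ preserves the measure $|f|^2\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose coordinates $x=(z,t)\in\R^{m-1}\times\R$ with $y=(0,0)$ and $y^*=(0,\ell)$. Fix $\varphi\in C_c^\infty(\R^{m-1})$. For large $r=r_j$ the function
$$
b_r(z,t):=\int\varphi(p)\exp\Big(i\sqrt r\,p\cdot z+it\sqrt{r^2-r\|p\|^2}\Big)\,dp
$$
solves $(\Delta+r^2)b_r=0$. It is a superposition of plane waves whose directions tend to $e_m$. Write $b_r(z,t)=e^{irt}B_r(\sqrt r\,z,t)$. Then, locally uniformly in $t$, the function $B_r(\cdot,t)$ converges in the Schwartz space to
$$
B(\zeta,t):=\int\varphi(p)e^{ip\cdot\zeta-it\|p\|^2/2}\,dp,
$$
and the same holds for the derivatives in $t$. In particular, $b_r$ and its derivatives are $O(r^{-\infty})$ on compact sets that miss the axis $z=0$.

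An interior point of the chord can lie on $M$ only as a point of tangency. Since the chord is maximal, we can pick $t_0<0$ and $t_1>\ell$ with $(0,t_0),(0,t_1)\notin\overline U$. Taking them close to $0$ and $\ell$, we ensure that $y$ and possibly $y^*$ are the only points of $M$ on $\{0\}\times[t_0,t_1]$ at which $n=\pm e_m$. Let $\chi$ be a cutoff function equal to $1$ near this segment and supported so close to it that $\overline U\cap\operatorname{supp}\nabla\chi$ misses the axis. The norms $\|u_j\|_{L^2}$ are bounded, by \eqref{rellich}. Hence
$$
\int_Mf_j\,\chi b_r\,d\sigma=-\int_Uu_j\,(\Delta+r^2)(\chi b_r)=O(r^{-\infty}).
$$

Split the left side by a partition of unity. The parts away from the axis are $O(r^{-\infty})$. So are the parts where $n\neq\pm e_m$, by nonstationary phase applied to each plane wave. There remain a neighborhood of $y$ and, if the chord is a double normal, a neighborhood of $y^*$. In these neighborhoods $M$ is given by
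$$
t=\tfrac12z\cdot Qz+O(\|z\|^3),\qquad t=\ell+\tfrac12z\cdot Q'z+O(\|z\|^3),
$$
with symmetric matrices $Q$ and $Q'$. Pass to a subsequence along which $e^{ir\ell}\to\lambda$. Substitute $\zeta=\sqrt r\,z$ and multiply by $r^{(m-1)/2}$. Dominated convergence gives
\begin{equation}\label{limit}
f(y)\int B(\zeta,0)e^{i\zeta\cdot Q\zeta/2}\,d\zeta+\lambda f(y^*)\int B(\zeta,\ell)e^{i\zeta\cdot Q'\zeta/2}\,d\zeta=0,
\end{equation}
where the second term is absent if the chord is not a double normal. The first integral is nonzero for some $\varphi$. This proves $(i)$.

Since $B(\cdot,\ell)=e^{i\ell\Delta/2}B(\cdot,0)$ and $\varphi$ is arbitrary, \eqref{limit} says that
$$
f(y)\,e^{i\zeta\cdot Q\zeta/2}=-\lambda f(y^*)\,e^{i\ell\Delta/2}\big(e^{i\zeta\cdot Q'\zeta/2}\big)
$$
as tempered distributions. In one variable, $e^{i\ell\Delta/2}(e^{iq\zeta^2/2})$ has constant modulus $|1+\ell q|^{-1/2}$ if $1+\ell q\neq0$, and is a multiple of $\delta_0$ otherwise. Diagonalizing $Q'$, we conclude that when $f(y)\neq0$
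\begin{equation}\label{flux}
|f(y^*)|^2=|\det(I+\ell Q')|\,|f(y)|^2.
\end{equation}

Now assume the hypothesis of $(ii)$. By (A3) the set $\{f\neq0\}$ is dense in $M$. The lengths of the chords are bounded below, and a limit of double normal chords is again a double normal chord. So every chord is a double normal and $\ell(y)$ is continuous. By the implicit function theorem $\ell(y)$ is smooth. Differentiating $y^*=y-\ell(y)n(y)$ and taking the inner product with $n(y^*)=-n(y)$ gives $d\ell=0$, so $\ell$ is constant.

The differential at $y^*$ of the involution $x\mapsto x-\ell n(x)$ is $I+\ell Q'$. Thus \eqref{flux}, which extends to all $y$ by continuity, expresses the invariance of $|f|^2\sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{infinite}}]
As seen in the proof of Corollary \ref{manifold}, $M$ is a Walsh set, so Lemma \ref{neumann} applies with $A=M$. If a nonzero measure annihilates a scalar kernel with infinite spectrum, it has the form $f\sigma$ with $\Sigma(f)$ infinite. Hence $(i)$ follows from Lemma \ref{beam}$(ii)$.

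For $(ii)$, let $\eta\neq0$ annihilate $K$ and let $\mathcal{W}$ be the finite dimensional span of its coordinates. Since $\dim\Hi<\infty$, the coordinates of almost every $\eta_r$ belong to $\mathcal{W}$. If $v$ is a nonzero value of $\eta$, then $\Lambda_v$ is carried by $\{r:\eta_r\neq0\}$. So $\Nu_r\cap\mathcal{W}\neq\{0\}$ for infinitely many frequencies $r$.

Choose an element of norm one from each of these intersections. Their densities lie in a finite dimensional space of smooth functions, so a subsequence converges in $C^\infty(M)$ to some $f\not\equiv0$. By Lemma \ref{beam}$(i)$, the chords at the points of a nonempty open set are double normals, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Example \ref{tube}}]
Put $s=\|x'\|$. For a function $w(s,x'')$ we have $\Delta(w/s)=s^{-1}(\partial_s^2+\Delta_{x''})w$. If $\Omega_{m-2}(r)=0$, then
$$
u:=s^{-1}\,\Omega_{m-2}\big(r\|(s-2,x'')\|\big)
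$$
belongs to $E_r$, and $\partial_nu=r\,\Omega_{m-2}'(r)/s$ is a nonzero multiple of $1/s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{gap}}]
Let $(c_r)$ be a gap sequence of order $N$ with support $\Sigma\subset\Sigma(f)$. Replacing $f$ by its real or imaginary part and rescaling, we assume that $f$ is real and $\int_Mf^2d\sigma=1$. For $r\in\Sigma$ let $u_r\in E_r$ be the real eigenfunction with $\partial_nu_r=f$. Put
$$
I:=\int_M(x\cdot n)f^2\,d\sigma,\qquad L:=\max_{\overline U}\|x\|.
$$
By \eqref{rellich}, $\|u_r\|_{L^2}^2=I/(2r^2)$. For $r<s$ in $\Sigma$, the same identity and $\|\nabla u_r\|=r\|u_r\|$ give
$$
I\leq(s^2-r^2)\,Lr\,\|u_r\|\,\|u_s\|\leq(s-r)LI.
$$
Therefore
\begin{equation}\label{separated}
|r-s|\geq1/L\quad\text{for distinct }r,s\in\Sigma.
\end{equation}
The even tempered distribution $\gamma(t):=\sum_rc_r\cos(rt)$ vanishes on $(-\rho,\rho)$. In particular $\Sigma$ is infinite.

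\medskip
\emph{Step 1: every point of $M$ lies at distance $\rho$ from $Z$.} For even $\psi\in C_c^\infty(-\epsilon,\epsilon)$ put
$$
W(x,t):=\sum_{r\in\Sigma}c_r\widehat\psi(r)u_r(x)\cos(rt).
$$
This is a smooth solution of the wave equation on $\overline U\times\R$. On $M$ it satisfies $W=0$ and $\partial_nW=f\cdot(\gamma*\psi)(t)$.

Suppose that $\gamma$ vanishes on $(-T,T)$. Then the extension of $W$ by zero solves the wave equation in $\R^m$ for $|t|<T-\epsilon$. By (A5), $W(x,0)=0$ whenever $d(x)<T-\epsilon$. If $T>\rho$, this gives $W(\cdot,0)=0$ for all small $\epsilon$ and all $\psi$, so $c_r=0$ for all $r$ by orthogonality. Thus $(-\rho,\rho)$ is the largest symmetric interval on which $\gamma$ vanishes.

Taking $T=\rho$, we see that $W(\cdot,0)$ is supported in $Z_\epsilon:=\{x\in U:d(x)\geq\rho-\epsilon\}$. Also $\partial_tW(\cdot,0)=0$. By (A4),
$$
f(y)\,(\gamma*\psi)(t)=0\quad\text{for }|t|<\dist(y,Z_\epsilon).
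$$
Let $\epsilon\to0$ and $\psi\to\delta_0$. If $f(y)\neq0$, then $\gamma$ vanishes for $|t|<\dist(y,Z)$, so $\dist(y,Z)\leq\rho$. By (A3) such points are dense in $M$. Hence every $y\in M$ lies on the boundary of an inscribed ball of radius $\rho$, whose center must be $\pi(y):=y-\rho n(y)$. Conversely, every such ball touches $M$, so $\pi(M)=Z$.

\medskip
\emph{Step 2: the thickness is $2\rho$, and $I=\rho$.} By Lemma \ref{beam}, $M$ has constant thickness. It is enough to find one chord of length $2\rho$. Fix $z\in Z$ and let $C_z$ be the set of unit vectors $e$ with $z+\rho e\in M$. For $e\in C_z$ and $z'\in Z$ we have $\|z+\rho e-z'\|\geq\rho$, that is,
$$
(z'-z)\cdot e\leq\|z'-z\|^2/(2\rho).
$$
Now let $e$ be any unit vector in the convex cone generated by $C_z$. It satisfies the same inequality with another constant. So for small $t>0$ the point $x=z+te$ has $\dist(x,Z)=t$. Let $y$ be a point of $M$ nearest to $x$. Then $x$ lies on the segment $[y,\pi(y)]$, and
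$$
\rho\leq\|y-z\|\leq\|y-x\|+t\leq\|y-x\|+\|x-\pi(y)\|=\rho.
$$
Equality forces $y=z+\rho e$, so $e\in C_z$.

Since $d$ attains its maximum over $U$ at $z$, the origin belongs to the convex hull of $C_z$. So for some $e\in C_z$ the vector $-e$ belongs to the cone, hence to $C_z$. The segment joining $z\pm\rho e$ is a chord of length $2\rho$. This proves $(i)$.

We now have $y\cdot n(y)+y^*\cdot n(y^*)=2\rho$ for all $y$. The invariance of $f^2\sigma$ gives $I=\rho$, so that
\begin{equation}\label{norm}
\|u_r\|_{L^2}^2=\frac{\rho}{2r^2},\qquad r\in\Sigma.
\end{equation}

\medskip
\emph{Step 3: a lower bound for the size of $\Sigma$ at infinity.} Let $k$ be the least integer with $2k\geq N+2$, and define
$$
Y(\kappa):=\sum_{r\in\Sigma}\frac{2\kappa^2}{r^2+\kappa^2},\qquad\kappa>0.
$$
We claim that
\begin{equation}\label{limsup}
\limsup_{\kappa\to\infty}\,\big(Y(\kappa)-\rho\kappa\big)\geq-2k.
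\end{equation}
In this step the constants $C$ may depend on the sequence.

By \eqref{separated}, the series $\Gamma(t):=\sum_rc_rr^{-2k}\cos(rt)$ converges absolutely. Since $\Gamma^{(2k)}=\pm\gamma$, the function $\Gamma$ agrees on $(-\rho,\rho)$ with an even polynomial $q$ of degree less than $2k$. For $\im z>0$,
$$
H(z):=\int_0^\infty(\Gamma-q)(t)\,e^{izt}\,dt=\sum_{r\in\Sigma}\frac{c_r}{r^{2k}}\,\frac{iz}{z^2-r^2}+\widetilde q(1/z),
$$
where $\widetilde q$ is an odd polynomial of degree less than $2k$. So $H$ extends to an odd meromorphic function. It has simple poles at $\pm\Sigma$, at most a pole of order $2k-1$ at $0$, and no other poles. The integrand vanishes for $t<\rho$, so
$$
|H(z)|\leq Ce^{-\rho|\im z|}\big(1+|\im z|^{-2k}\big).
$$
For $t\geq1$, the mean of $\log|H|$ over the circle $|z|=t$ is therefore at most $-2\rho t/\pi+C$. By Jensen's formula, this mean is at least $-2\nu(t)-2k\log t-C$, where
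$$
\nu(t):=\sum_{r\in\Sigma,\ r<t}\log(t/r).
$$
It follows that $\nu(t)\geq\rho t/\pi-k\log(2+t)-C$ for all $t>0$. Hence for $\kappa\geq1$
$$
S(\kappa):=\sum_{r\in\Sigma}\log\Big(1+\frac{\kappa^2}{r^2}\Big)=\int_0^\infty\nu(t)\,\frac{4\kappa^2t}{(t^2+\kappa^2)^2}\,dt\geq\rho\kappa-2k\log\kappa-C,
$$
because the weight in the integral has mass $2$ and first moment $\pi\kappa$. Since $Y(\kappa)=\kappa S'(\kappa)$, this proves \eqref{limsup}.

\medskip
\emph{Step 4: a monotone quantity.} Let $h_\kappa$ solve $\Delta h=\kappa^2h$ in $U$ with $h=f$ on $M$, and let
$$
\mathcal{E}(\kappa):=\int_U\big(\|\nabla h_\kappa\|^2+\kappa^2h_\kappa^2\big).
$$
The function $h_\kappa$ minimizes this integral among the extensions of $f$, so $d\mathcal{E}/d(\kappa^2)=\|h_\kappa\|_{L^2}^2$. Green's formula gives $\int_Uh_\kappa u_r=-1/(r^2+\kappa^2)$. By Bessel's inequality and \eqref{norm},
$$
\rho\,\frac{d\mathcal{E}}{d(\kappa^2)}\geq\sum_{r\in\Sigma}\frac{2r^2}{(r^2+\kappa^2)^2}=\frac{dY}{d(\kappa^2)}.
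$$
Thus $\rho\,\mathcal{E}-Y$ is nondecreasing.

There are constants $C_0,C_1\geq0$, depending only on $U$, such that
\begin{equation}\label{twosided}
\mathcal{E}(\kappa)\geq\kappa-C_0\ \text{ for all }\kappa>0,\qquad\limsup_{\kappa\to\infty}\,\big(\mathcal{E}(\kappa)-\kappa\big)\leq C_1.
\end{equation}
For the first inequality, take a smooth vector field $X$ on $\overline U$ with $\|X\|\leq1$ and $X=n$ on $M$, and let $C_0:=\max|\operatorname{div}X|$. Then
$$
1=\int_U\operatorname{div}(h_\kappa^2X)\leq2\|h_\kappa\|\,\|\nabla h_\kappa\|+C_0\|h_\kappa\|^2\leq\frac{\kappa+C_0}{\kappa^2}\,\mathcal{E}(\kappa).
$$
For the second, use the coordinates $x=y-sn(y)$ in a collar of $M$, where the volume element is at most $(1+2C_1s)\,d\sigma\,ds$ for a suitable $C_1$. The extension $f(y)e^{-\kappa s}$, cut off inside the collar, gives $\mathcal{E}(\kappa)\leq\kappa+C_1+O(1/\kappa)$. Only the last term depends on $f$.

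\medskip
\emph{Step 5: conclusion.} By monotonicity, \eqref{limsup} and \eqref{twosided}, for every $\kappa>0$
$$
\rho(\kappa-C_0)-Y(\kappa)\leq\lim_{\kappa'\to\infty}\big(\rho\,\mathcal{E}(\kappa')-Y(\kappa')\big)\leq\rho C_1+2k.
$$
Take $\kappa_0:=C_0+C_1+(2k+2)/\rho$, so that $Y(\kappa_0)\geq2$. If $r_0=\min\Sigma$, then by \eqref{separated}
$$
1\leq\kappa_0^2\sum_{j\geq0}\Big(r_0+\frac jL\Big)^{-2}\leq\kappa_0^2\Big(\frac1{r_0^2}+\frac L{r_0}\Big).
$$
Hence $r_0\leq\kappa_0+L\kappa_0^2$. This number depends only on $U$ and $N$, which proves $(ii)$.
\end{proof}

\appendix
\section{\textbf{Appendix: Measures, potentials and waves}}\label{app}

We list the standard results used above.

\medskip
\textbf{(A1) Dilation.} Let $\Lambda$ be a nonnegative $\mathcal{L}(\Hi)$ valued measure on $[0,\infty)$, with $\Hi$ separable. There are a finite measure $\tau$ and a bounded operator $V:\Hi\to L^2(\tau,\ell^2)$ such that $\Lambda(E)=V^*1_EV$ for every Borel set $E$. This is Naimark's theorem \cite[Chapter 4]{Pa} followed by the spectral theorem.

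\medskip
\textbf{(A2) Potentials.} Let $\mu$ be a measure of compact support and let $O_\infty$ be the unbounded component of the complement of its support. If $\mu$ vanishes on harmonic polynomials, then $\Phi*\mu=0$ on $O_\infty$. If $\widehat\mu=0$ on the sphere of radius $r>0$, and $\Phi_r$ is a radial fundamental solution of $\Delta+r^2$, then $\Phi_r*\mu=0$ on $O_\infty$.

Indeed, for large $x$ the function $\Phi(x-\cdot)$ is a uniform limit of harmonic polynomials on the support of $\mu$. By the addition formula, $\Phi_r(x-\cdot)$ is likewise a limit of superpositions of plane waves of frequency $r$. Both potentials are real analytic on $O_\infty$.

\medskip
\textbf{(A3) Eigenfunctions.} Let $U$ be a smooth bounded domain. The number of frequencies below $R$, counted with multiplicity, is $O(R^m)$. Every $u\in E_r$ is smooth on $\overline U$ and satisfies $\|u\|_{C^j}\leq C_j(U)\,r^{m+j}\|u\|_{L^2}$. If $\partial_nu$ vanishes on a nonempty open subset of $\partial U$, then $u=0$.

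\medskip
\textbf{(A4) Finite speed of propagation.} Let $W$ be a smooth solution of the wave equation on $\overline U\times\R$ that vanishes on $\partial U$. If its Cauchy data at $t=0$ are supported in a closed set $E$, then $W(x,t)=0$ for $|t|<\dist(x,E)$.

\medskip
\textbf{(A5) The Holmgren--John theorem} \cite{Jo}. If a solution of the wave equation on $\R^m\times(-T,T)$ vanishes in a neighborhood of $\{x_0\}\times(-T,T)$, then it vanishes wherever $\|x-x_0\|+|t|<T$.

\end{document}
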